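# Attaining optimal large deviations in sequential selection is undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

In ranking and selection, large deviations theory gives explicit optimality conditions for static allocations of a sampling budget. It has long been hoped that similar conditions exist for adaptive allocations, and that they would tell us when the optimal static convergence rate can be attained without knowing the true distributions. We prove that, in general, no algorithmically checkable conditions can do this. Given finitely many candidate instances, with finitely many outcomes and rational probabilities, it is undecidable whether an adaptive procedure can attain the Glynn–Juneja rate on all of them. When several alternatives may be best, attainability of a given rate is undecidable even if all probabilities are positive, whether or not the budget is known in advance. Approximating the optimal adaptive rate is PSPACE-hard.

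## 1 Introduction

In ranking and selection, there are $M$ alternatives, and alternative $x$ produces independent samples from an unknown distribution $F_x$. After collecting $N$ samples, we must select the alternative with the largest mean. An allocation of the samples is *static* if it is fixed in advance, and *adaptive* if each decision may depend on earlier observations. Performance is measured by the exponential rate at which the probability of incorrect selection vanishes.

Glynn & Juneja (2004) characterized the best rate of a static allocation. The optimal proportions depend on the unknown distributions, so a large literature has sought to learn them adaptively (Chen & Lee, 2010; Pasupathy et al., 2014). The BOLD algorithm of Chen & Ryzhov (2023) does this for general parametric families by evaluating and balancing the static rate functions. Its authors caution that learning the proportions need not deliver the static rate. They suggest that, should rate functions for adaptive procedures be discovered, the same logic could be applied to those.

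The caution was justified. Procedures that learn the proportions can converge subexponentially (Wu & Zhou, 2018), and in many families all of them do (Li & Wan, 2026). For standard exponential families, no procedure attains the static rate on every instance once $M\ge3$ (Degenne, 2023; Goldberger, 2026).

The hoped-for rate functions have remained elusive. For finitely many instances, Nitinawarat et al. (2013) bounded the optimal adaptive rate and left its characterization open. Komiyama et al. (2022) expressed the minimax rate as a limit of games with more and more rounds, and Komiyama et al. (2025) showed that a one-round game determines it within a factor of two. We show that there is a fundamental obstacle to an exact finite characterization.

First, no algorithm can decide whether the Glynn–Juneja rate is attainable on a given finite family of instances (Theorem 4.1). Consequently, attainability is not described by any computable system of polynomial optimality conditions. Under Schanuel's conjecture, allowing logarithms and exponentials does not help (Corollary 4.1).

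Second, that construction uses outcomes of probability zero and a budget known in advance. If several alternatives may tie for best, attainability of a given rate is undecidable without either feature (Theorem 4.2).

Third, the difficulty is not confined to exact attainment. Computing the optimal adaptive rate to within one bit per sample is PSPACE-hard (Theorem 4.3).

Undecidability is known for partially observed Markov decision processes (Madani et al., 2003), channels with memory (Elkouss & Pérez-García, 2018), and multidimensional mean-payoff games on graphs (Velner, 2015). Those models have an evolving state that can carry out a computation. Here the samples are independent, the unknown instance never changes, and every alternative is always available. We instead force a rate-optimal procedure to carry out the computation in its own log-likelihoods.

Several ingredients come from earlier work. Reducing the immortality problem of Hooper (1966) to piecewise affine dynamics follows Blondel et al. (2001) and Kari (2008). Krishna et al. (2017) encoded programs in nonconvex safety constraints. Our intermediate game has the format of the balancing games of Spencer (1977), and we analyze it using stable sets in the sense of Krasovskii & Subbotin (1988). The use of quantified formulas is in the spirit of Papadimitriou & Tsitsiklis (1987).

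These are worst-case results. The families are built for the purpose, their sizes are unbounded, and a sample from one alternative is informative about the others. The theorems rule out a general characterization, but not the solution of particular models, such as normal alternatives with unrestricted means.

## 2 Preliminaries

Section 2.1 defines the problem, and Section 2.2 recalls the static rate. Section 2.3 presents the undecidable problem from which we reduce. All logarithms are in base 2.

### 2.1 Definitions and notation

A *problem* consists of $M$ alternatives and a finite list $\Theta$ of *instances*. Instance $\theta$ assigns to each alternative $x$ a distribution $F_x^\theta$ on finitely many integers, with rational probabilities written in binary. Except in Section 4.2, each instance has a unique best alternative $x^*(\theta)$. The decision-maker knows the list, but not the true instance.

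A *procedure* with budget $N$ chooses $N$ samples adaptively and then selects an alternative. It may be randomized, may depend on $N$, and may use any selection rule. Define

$$
e_N=\inf_{\text{procedures}}\ \max_{\theta\in\Theta}P_\theta(\text{incorrect selection}),\qquad 
\Gamma^{\rm ad}=\liminf_{N\to\infty}-\frac1N\log e_N .
$$

We call $\sum_\theta P_\theta(\text{incorrect selection})$ the *total error*. A randomized procedure is a mixture of deterministic ones. Hence, if every deterministic procedure has total error at least $z$, then $e_N\ge z/|\Theta|$.

### 2.2 The static convergence rate

Let $I_x^\theta(u)=\sup_\gamma\{\gamma u-\log E\,2^{\gamma W}\}$, where $W\sim F_x^\theta$. The Glynn–Juneja rate is

$$
\Gamma^*(\theta)=\sup_\alpha\ \min_{x\ne x^*}\ \inf_u\ \big\{\alpha_{x^*}I^\theta_{x^*}(u)+\alpha_xI^\theta_x(u)\big\},\tag{1}
$$

where $x^*=x^*(\theta)$ and $\alpha$ ranges over positive probability vectors. This is the best rate of a static allocation that is tailored to $\theta$ and selects the largest sample mean, with ties counted as errors.

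We say that *the static rate is attainable* if there are procedures, one for each $N$, such that

$$
\liminf_{N\to\infty}-\frac1N\log P_\theta(\text{incorrect selection})\ge\Gamma^*(\theta)\qquad\text{for all }\theta\in\Theta .
$$

### 2.3 Immortal machines

Consider a Turing machine with tape symbols $0,\dots,S-1$, whose head moves left or right at every step. The machine is *immortal* if it runs forever from some state and some two-sided infinite tape. Otherwise it is *mortal*.

**Theorem (Hooper, 1966).** *No algorithm decides whether a given Turing machine is immortal.*

We translate a machine into a directed graph with matrices on its edges. The vertices are triples $(q,g,k)$, where $q$ is a state, $g$ is the scanned symbol, and $k\in\mathbb Z_4$ is a layer. Suppose that, in state $q$ reading $g$, the machine writes $g'$ and enters state $q'$. For every symbol $g''$ and every $k$, we draw an edge $e$ from $(q,g,k)$ to $(q',g'',k+1)$.

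Let $\beta=4S$. If the head moves right, we attach to $e$ the affine map

$$
(L,R)\mapsto\Big(\frac{L+2g'}{\beta},\ \beta R-2g''\Big).\tag{2}
$$

If it moves left, we exchange the roles of $L$ and $R$. In the coordinates $(L,R,1-L-R)$, this map is a $3\times3$ matrix with column sums 1. Multiplying by $\beta$ gives an integer matrix $A_e$ with column sums $\beta$.

A *surviving orbit* is an infinite path $e_0,e_1,\dots$ together with nonzero vectors $y_k\in\mathbb R_+^3$ satisfying $y_{k+1}=A_{e_k}y_k$.

**Lemma 2.1.** *A surviving orbit exists if and only if the machine is immortal.*

The proofs of all lemmas are deferred to the Appendix. Because of the layers, the graph has no loops or triangles, and at most one edge joins any two vertices. It also contains two distinct nonadjacent vertices.

## 3 The balancing game

We now turn the graph into a game. Its state $s$ consists of one *block* $s_a\in\mathbb R^3$ for each vertex $a$. The *mass* of a vector is the sum of its coordinates.

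For each edge $e=(a,b)$ and each $i\in\{1,2,3\}$, there is a *move* $x=(e,i)$ with vector $v_x$. Block $a$ of $v_x$ is minus the $i$th unit vector, block $b$ is the $i$th column of $A_e$, and all other blocks vanish. Thus $v_x$ is nonzero in both blocks and has mass $\beta-1>0$. Let $\mathcal X$ be the set of moves, and fix an integer $\kappa\ge5$ such that $\|v_x\|_\infty\le\kappa$ for all $x$.

Starting from $s^0=0$, the player chooses a move $x^t$, nature chooses a sign $\varepsilon^{t+1}$, and

$$
s^{t+1}=s^t+\varepsilon^{t+1}v_{x^t}.
$$

The player wishes to keep the penalty $V(s)$ small, where $V(s)$ is the largest of the numbers

$$
\begin{aligned}
&\min\{|s_{a,i}|,\ |s_{b,k}|\},&&a,b\text{ distinct and nonadjacent},\\
&\min\{-s_{a,i},\ |s_{b,k}|\},&&(a,b)\text{ an edge},
\end{aligned}
$$

over $i,k\in\{1,2,3\}$. Expanding the absolute values gives

$$
V(s)=\max_{1\le j\le J}\min\{\ell_{j,1}(s),\ell_{j,2}(s)\},\tag{3}
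$$

where each $\ell_{j,c}$ is plus or minus a coordinate. The function $V$ is nonnegative, positively homogeneous, and 1-Lipschitz in the supremum norm.

Call $s$ *safe* if $V(s)=0$. Since there are no triangles, $s$ is safe exactly when either

- it has at most one nonzero block, or
- it has two nonzero blocks $a,b$, where $(a,b)$ is an edge and $s_a\ge0$.

Informally, positive signs on the moves of $e=(a,b)$ transfer the contents of block $a$ to block $b$ through the matrix $A_e$. Negative signs are harmless. When block $a$ is exhausted, the player must turn to an edge leaving $b$, which is safe only if the transferred vector is nonnegative. A player who remains safe therefore simulates the machine.

**Lemma 3.1.** *If the machine is immortal, there are a constant $C$ and a rule for choosing moves such that $V(s^t)\le C\log(t+2)$ for all $t$ and all sign sequences.*

For the converse, we must exclude other ways of remaining safe, such as rapidly interleaving the moves of many edges. For $\sigma\in\{-1,1\}^{\mathcal X}$, let $\Pi_\sigma$ be the convex hull of the vectors $\sigma_xv_x$. Call a closed set $Z$ *stable* if it meets $w+\rho\Pi_\sigma$ for every $w\in Z$, every $\sigma$, and every $\rho>0$.

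**Lemma 3.2.** *If some stable set of safe states contains the origin, the machine is immortal.*

For a mortal machine, nature can thus push the player out of the safe set. The next lemma says that an arbitrarily small bias $u$ suffices, and produces a penalty proportional to $u$. Here we allow the "signs" to take values in $[-1,1]$.

**Lemma 3.3.** *If the machine is mortal, there is $\delta\in(0,1)$ with the following property. For every $u\in(0,1)$ and all large $n$, there is a rule choosing $\sigma^t\in\{-1,1\}^{\mathcal X}$ from $s^0,\dots,s^t$ such that*

$$
P\Big(\max_{t\le n}V(s^t)\ge\delta un\Big)\ge\frac12
$$

*whenever each $\varepsilon^{t+1}\in[-1,1]$ has conditional mean $u\sigma^t_{x^t}$ given the past and $x^t$. This holds however the moves are chosen.*

The probability cost of the bias is only quadratic in $u$. Specifically, suppose that a law $Q'$ is obtained from a law $Q$ by changing at most $n$ predictably chosen steps, each with a conditional likelihood ratio whose second moment under $Q$ is at most $1+z$. Then $E_Q[(dQ'/dQ)^2]\le(1+z)^n$. By the Cauchy–Schwarz inequality, every event $E$ satisfies

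$$
Q(E)\ge Q'(E)^2\,2^{-2zn}.\tag{4}
$$

## 4 Theoretical analysis

Section 4.1 embeds the game in a selection problem and proves the main theorem. Section 4.2 gives an embedding with positive probabilities. Section 4.3 treats approximation.

### 4.1 Attainability of the static rate

Given a machine, define

$$
\xi=2^{-\kappa-4},\qquad r=4\xi(1-\xi),\qquad \Gamma=\log(1/r)\ge\kappa+2 .
$$

The alternatives are $1,2,3$, together with one *probe* for each move $x\in\mathcal X$. There is one instance $(j,c)$ for each form $\ell_{j,c}$ in (3), and there are two further instances, the *guards* $+$ and $-$. Table 1 gives the distributions. The *name* of an instance is an outcome that no other instance produces.

| Alternative | Instance $(j,c)$ | Guard $+$ | Guard $-$ |
|---|---|---|---|
| 1 | $0$ w.p. $r$; otherwise $j$ if $c=1$, and $-j$ if $c=2$ | $0$ | $0$ |
| 2 | $0$ | $\mathrm{Bin}(2,1-\xi)-1$ | $\mathrm{Bin}(2,\xi)-1$ |
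| 3 | blank w.p. $r^{\kappa+1}$; tag $j$ w.p. $r$; otherwise name | blank | blank |
| probe $x$ | sign $\varepsilon=\pm1$ w.p. $\frac r2\,2^{\varepsilon\ell_{j,c}(v_x)}$; tag $j$ w.p. $r$; otherwise name | each sign w.p. $r/4$; otherwise tag $0$ | each sign w.p. $r$; otherwise tag $0$ |

*Table 1: Sampling distributions of the problem associated with a machine.*

These are valid distributions because $r\le2^{-\kappa-2}$. We encode the outcomes of alternative 3 and the probes as distinct integers below $-J$, using disjoint intervals for different alternatives. All means are then distinct. The best alternative is $c$ under $(j,c)$, 2 under guard $+$, and 1 under guard $-$.

In (1), only the comparison between alternatives 1 and 2 is finite. One of these is identically zero, so the infimum occurs at $u=0$. Under $(j,c)$, we have $I_1^\theta(0)=\log(1/r)$. Under either guard,

$$
I_2^\theta(0)=-\log\min_\gamma\big\{\xi^22^{\gamma}+2\xi(1-\xi)+(1-\xi)^22^{-\gamma}\big\}=\log(1/r).
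$$

Hence $\Gamma^*(\theta)=\Gamma$ for every instance.

Call an outcome *neutral* if it is a zero, a blank, or a sign. Consider a history of $t$ neutral outcomes, comprising $m$ probe samples and $N_1,N_2,N_3$ samples of alternatives $1,2,3$. The probe samples define a state $s$ of the game. By Table 1, the likelihood of this history is $r^t2^{-m}2^{\Lambda_\theta}$, where

$$
\Lambda_{(j,c)}=\ell_{j,c}(s)+H,\qquad \Lambda_\pm=G\mp m,\tag{5}
$$

$$
H=\Gamma N_2-\kappa\Gamma N_3,\qquad G=\Gamma(N_1+N_3)-N_2 .
$$

Thus a large penalty means that two instances with different best alternatives are both too likely. The guards prevent the procedure from avoiding the game through early use of alternatives 1 and 3. Late in the budget, guard $+$ has become negligible, and alternative 3 can then be used to dispose of the instances $(j,c)$.

**Theorem 4.1.** *The problem in Table 1 has the following properties.*

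*(a) If the machine is immortal, there is $C'$ such that $e_N\le N^{C'}r^N$ for all large $N$.*

*(b) If the machine is mortal, there is $c'>0$ such that $e_N\ge2^{c'N}r^N$ for all large $N$.*

*Consequently, no algorithm decides whether the static rate is attainable in a given problem.*

**Proof:** The problem is computable from the machine, so the last assertion follows from (a), (b), and Hooper's theorem.

*Part (a).* Let $t_0=\lceil N\Gamma/(\Gamma+1)\rceil$. While all outcomes are neutral, sample probes according to Lemma 3.1 for the first $t_0$ stages, and sample alternative 3 afterwards. After a tag $j\ge1$, spend the remaining budget on alternative 1. After tag 0, spend it on alternative 2.

If all outcomes are neutral, select alternative 1. Otherwise, select the best alternative of a most likely instance. A name leads to correct selection, so there are three contributions to the total error.

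*Case 1: the first non-neutral outcome is tag $j\ge1$, at stage $t+1$.* An error requires every later outcome to be zero. Each such history contributes the smaller of its likelihoods under $(j,1)$ and $(j,2)$. There are $2^m$ neutral prefixes, where $m=\min\{t,t_0\}$, and $H\le0$ on each. By (3), (5) and Lemma 3.1, the contribution is at most $r^N(N+2)^C$.

*Case 2: the first non-neutral outcome is tag 0, at stage $t+1$.* Then $t<t_0$, and $G=0$ on the neutral prefix. Bound the smaller guard likelihood by the geometric mean of the two. Summing over prefixes gives $r^t$, and the tag gives a factor of at most 1. Summing over each later outcome gives a factor $4\xi(1-\xi)=r$. The contribution is at most $r^{N-1}$.

*Case 3: all outcomes are neutral.* The selection is correct under guard $-$. Under guard $+$, this case has probability $(r/2)^{t_0}\le r^N$. Under $(j,c)$, its probability is at most

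$$
r^N2^{\kappa t_0-\kappa\Gamma(N-t_0)}\le r^N2^{\kappa(\Gamma+1)} .
$$

Summing over $j$, $t$ and the three cases proves (a).

*Part (b).* Fix a deterministic procedure. For a neutral history, define

$$
D=N_1+N_2+N_3,\qquad \Phi=\max\{G,\ V(s)+H\}.
$$

Since $\Gamma\ge\kappa+2$, we have

$$
(\kappa+1)G+H=(\kappa+1)\Gamma N_1+(\Gamma-\kappa-1)N_2+\Gamma N_3\ge D .
$$

Because $V\ge0$, this gives $D\le(\kappa+2)\Phi$. Also, $V(s)\le\Phi+\kappa\Gamma D$. Therefore

$$
\Phi\ge c_0\max\{V(s),D\},\qquad c_0=\frac1{1+\kappa(\kappa+2)\Gamma}.\tag{6}
$$

Take $\delta$ from Lemma 3.3, and let $u=c_0\delta/10$ and $n=\lfloor u^2N\rfloor$.

*Step 1: the error following a neutral history.* Let $h$ be a neutral history generated by the procedure, of length $t\le2n$ and with $m\le n$ probe samples. Put $\omega=(1-\xi)/\xi$. We claim that the continuations of $h$ contribute at least

$$
\frac{r^N\,2^{-m}\,2^{\Phi-3n^2/N}}{\omega(2N+1)}\tag{7}
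$$

to the total error.

First choose $j$ attaining the maximum in (3). Every alternative has an outcome of probability at least $r$ under both $(j,1)$ and $(j,2)$, namely zero or tag $j$. Continue $h$ with these outcomes. The resulting selection is wrong for one of the two instances, which contributes at least $r^N2^{-m}2^{V(s)+H}$.

Next consider the guards. A sample of any alternative can be simulated, without knowing which guard is true, from two bits that are Bernoulli$(1-\xi)$ under $+$ and Bernoulli$(\xi)$ under $-$. This is immediate for alternatives 1, 2 and 3. For a probe, the distributions $F^+,F^-$ have likelihood ratios in $[1/4,4]\subset[1/\omega,\omega]$. We may therefore sample from

$$
\frac{(1-\xi)F^+-\xi F^-}{1-2\xi}\qquad\text{or}\qquad\frac{(1-\xi)F^--\xi F^+}{1-2\xi}
$$

according as the first bit is 1 or 0.

The contribution of the guards is thus at least that of the best test based on $2L$ such bits, where $L=N-t\ge3N/4$. Keep only the bit strings with $L+d$ ones, where $d=\lceil m/\log\omega\rceil\le n$. By (5), they contribute at least

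$$
r^t2^{-m}2^G\binom{2L}{L+d}\big(\xi(1-\xi)\big)^L\min\{2^{-m}\omega^d,\ 2^m\omega^{-d}\}.
$$

The minimum is at least $1/\omega$, and $\xi(1-\xi)=r/4$. We use the standard inequalities $\binom ab\ge2^{a\mathsf h(b/a)}/(a+1)$ and $\mathsf h(p)\ge4p(1-p)$, where $\mathsf h$ is binary entropy. They give

$$
4^{-L}\binom{2L}{L+d}\ge\frac{2^{-2d^2/L}}{2L+1}\ge\frac{2^{-3n^2/N}}{2N+1}.
$$

Taking the larger of the two contributions proves (7).

*Step 2: there are many histories with large $\Phi$.* Feeding neutral outcomes to the procedure defines a rule for choosing moves in the game. If its budget runs out, extend the rule arbitrarily. Apply Lemma 3.3, and then (4) with $z=u^2$. Under independent fair signs, the event $\max_{t\le n}V(s^t)\ge\delta un$ has probability at least $\frac14 2^{-2u^2n}$ for large $N$.

On this event, $\max\{V(s),D\}$ reaches $\delta un$ after at most $n$ probe samples and at most $n$ other samples. Let $\mathcal H$ be the set of neutral histories stopped when this first happens, with at most $n$ probe samples. No member of $\mathcal H$ is a prefix of another, and

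$$
\sum_{h\in\mathcal H}2^{-m(h)}\ge\tfrac14\,2^{-2u^2n}.
$$

By (6), each member has $\Phi\ge c_0\delta un=10u^2n$. Also, $3n^2/N\le3u^2n$. Summing (7) over $\mathcal H$, we find that the total error is at least

$$
\frac{r^N\,2^{5u^2n}}{4\omega(2N+1)}.
$$

The bound is uniform over procedures, so (b) holds with any $c'\in(0,5u^4)$. $\square$

To state the consequence for optimality conditions, define an *elementary sentence* to be a finite statement built from rational constants, $+$, $\times$, $=$, $<$, $\exp$, logical connectives, and quantifiers over real variables. With finitely many outcomes, such sentences can express the balance conditions used by BOLD. They can also compare finitely nested suprema and infima of Kullback–Leibler or Chernoff expressions.

**Corollary 4.1.** *Suppose that an algorithm maps each problem to an elementary sentence that is true exactly when the static rate is attainable. Then some of these sentences use $\exp$, and Schanuel's conjecture is false.*

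**Proof:** Truth of elementary sentences without $\exp$ is decidable (Tarski, 1951). Under Schanuel's conjecture, truth of all elementary sentences is decidable (Macintyre & Wilkie, 1996). In either case, attainability would be decidable, contradicting Theorem 4.1. $\square$

### 4.2 Positive probabilities and unknown budgets

We now allow ties for best, and count any best alternative as correct. This is a special case of good selection, in which any alternative within a given tolerance of the best is acceptable.

**Theorem 4.2.** *Given a problem with ties allowed and a rational $r\in(0,1)$, it is undecidable whether $\Gamma^{\rm ad}\ge\log(1/r)$. This holds even if every outcome of each alternative has positive probability under every instance. It also holds if procedures are not told the budget in advance.*

**Proof:** Given a machine, let

$$
r=(2\kappa+1)\Big/\sum_{i=-\kappa}^{\kappa}2^i ,
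$$

so that $r\le1/4$ because $\kappa\ge5$. The instances are triples $(j,c,\eta)$ with $\eta=\pm1$. The four instances with a given $j$ form a *group*.

For each move $x$, there is a probe with outcomes $(k,\varepsilon)$, where $0\le k\le2\kappa$ and $\varepsilon=\pm1$. We encode these as negative integers. Under $(j,c,\eta)$, outcome $(k,\varepsilon)$ has probability $r2^{\varepsilon d_k}/(4\kappa+2)$. Here $d_0=\ell_{j,c}(v_x)$, and $d_1,\dots,d_{2\kappa}$ are obtained by listing the other integers of $[-\kappa,\kappa]$ in increasing order and multiplying by $\eta$. These probabilities sum to one.

For each way of marking one instance in every group, there is a further alternative, called a *candidate*. It is Bernoulli$(1/4)$ under the marked instances and Bernoulli$(3/4)$ under the others. The best alternatives under $\theta$ are exactly the candidates that do not mark $\theta$.

Let $Q$ be the law under which all outcomes are uniform. Regard a probe sample as a step of the game with sign $\varepsilon1_{\{k=0\}}$, and let $D$ count the samples of candidates. Each candidate sample has likelihood ratio at least $1/2\ge2r$. After $N$ samples, therefore,

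$$
\frac{dP_{(j,c,\eta)}}{dQ}\ge r^N\,2^{D+\ell_{j,c}(s)+\eta R_{j,c}},\tag{8}
$$

with equality if $D=0$. Here $R_{j,c}$ is the sum of $\varepsilon d_k$ over the probe samples with $k\ne0$, computed with $\eta=1$.

Suppose that the machine is immortal. Sample probes according to Lemma 3.1, ignoring outcomes with $k\ne0$. At any time, select the candidate that marks a least likely instance in each group. This procedure does not use $N$. If it errs under $\theta$, then $\theta$ is marked, and so $dP_\theta/dQ\le r^N2^{V(s)}$. Its error probability is at most $r^N(N+2)^C$.

Suppose that the machine is mortal, and fix a deterministic procedure. Every selection is wrong for at least one instance in each group. By (8), the total error is at least

$$
r^NE_Q\,2^{Y},\qquad Y=D+V(s)-\max_{j,c}|R_{j,c}| .
$$

Let $n=\lfloor N/2\rfloor$ and $u=\delta/(8(2\kappa+1))$. Let $\tau\le2n$ be the first time at which either $\max\{V(s),D\}\ge\delta un$ or $n$ probe samples have been taken. Define $Q'$ by changing the probability of the probe outcome $(0,\varepsilon)$, up to time $\tau$, to

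$$
\frac{1+(2\kappa+1)u\sigma_x\varepsilon}{4\kappa+2},
$$

where $\sigma$ follows the rule of Lemma 3.3. The sign of the step then has conditional mean $u\sigma_x$. By that lemma, $\max\{V(s),D\}\ge\delta un$ at time $\tau$ with $Q'$-probability at least $1/2$.

Under $Q'$, each $R_{j,c}$ is a martingale with bounded increments, and so is $s$ after time $\tau$. Chebyshev's inequality gives $Q'(Y\ge\delta un/2)\ge1/3$ for large $N$, uniformly over procedures. By (4) with $z=(2\kappa+1)u^2$, the total error is at least

$$
\tfrac19\,r^N2^{\delta un/2-2(2\kappa+1)u^2n}=\tfrac19\,r^N2^{\delta un/4}.
$$

Thus, with or without knowledge of the budget, the rate $\log(1/r)$ is attainable exactly when the machine is immortal. $\square$

### 4.3 Approximation of the optimal rate

The shortfall in Theorem 4.1(b) may be extremely small, so one might hope to approximate the optimal rate efficiently. We return to problems with unique best alternatives.

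**Theorem 4.3.** *Computing $\Gamma^{\rm ad}$ to within additive error 1 is PSPACE-hard.*

**Proof:** Deciding the truth of a quantified Boolean formula in conjunctive normal form, with three literals per clause, is PSPACE-complete (Stockmeyer & Meyer, 1973). Let the variables be $z_1,\dots,z_k$ in quantifier order. We may assume that $k\ge2$ and that $z_k$ occurs in no clause.

*Construction.* An existential variable has two alternatives, one for each of its literals, and each can produce a *vote* for that literal. A universal variable has one alternative, which can produce a vote for either literal.

Let $\zeta=1/(30k)$. Since $e_N$ is nonincreasing, it suffices to consider $N=kn$ with $\zeta n$ a positive integer. Let $n_z$ count the votes for literal $z$, and put $t_i=n_{z_i}+n_{\neg z_i}$. Consider the following pairs of forms, indexed by $j$ and written $(\ell_{j,1},\ell_{j,2})$:

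- *order:* $(t_{i'},\ n-t_i)$, for $i<i'$;
- *length:* $(t_i-n,\ t_i-n)$, for every $i$;
- *consistency:* $(n_{z_i},\ n_{\neg z_i}-t_k)$, for existential $z_i$ with $i<k$;
- *clause:* $(y,y)$, where $y=n_{\neg z}+n_{\neg z'}+n_{\neg z''}-5n/2$, for each clause $z\vee z'\vee z''$.

Write $\ell_{j,c}=a_0N+\sum_za_zn_z$. All coefficients are multiples of $1/(2k)$, of absolute value at most 3. Set $K=120k^2$ and $r=2^{-6K-3}$.

Under instance $(j,c)$, each alternative produces tag $j$ with probability $r2^{Ka_0}$. It produces each of its possible votes $z$ with probability $r2^{K(a_0+a_z)}$. Otherwise, with probability at least $5/8$, it produces the name of the instance. A complete history consisting only of votes and tags $j$ thus has likelihood

$$
r^N2^{K\ell_{j,c}}.\tag{9}
$$

Label the outcomes by distinct integers in some range $[1,B]$, except that the name of $(j,c)$ on alternative number $c$ is labeled $2B+j$. Then alternative $c$ is uniquely best under $(j,c)$. The construction takes polynomial time.

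*Case 1: the formula is true.* Collect $n$ votes for each variable in order, ignoring tags. Read each variable by majority, and choose existential values by a winning strategy. At all times, each pair has a nonpositive form. For the clause pairs, this holds because any partial play extends to a complete one, in which some literal $z$ of the clause has $n_{\neg z}\le n/2$. Moreover, if all $N$ outcomes are votes, then $\ell_{j,2}\le0$ for every $j$.

If a name appears, select correctly. Otherwise, if tag $j$ appears, select a value of $c$ maximizing $\ell_{j,c}$. If only votes appear, select 1. Under any instance, at most $3^N$ histories lead to error, and by (9) each has probability at most $r^N$. Hence $\Gamma^{\rm ad}\ge\log(1/r)-\log3$.

*Case 2: the formula is false.* Feed votes to a deterministic procedure. For universal $z_i$, vote as a falsifying strategy prescribes, given the current majorities of $z_1,\dots,z_{i-1}$. We claim that, at some time, both forms of some pair exceed $\zeta n$.

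Suppose not. The length pairs force $t_k\ge n-(k-1)\zeta n>\zeta n$ at time $N$. Stop when $t_k$ first exceeds $\zeta n$, so that $t_k\le2\zeta n$. By the order pairs, whenever $t_{i'}>\zeta n$, we have $t_i\ge(1-\zeta)n$ for all $i<i'$.

We show by induction on $i<k$ that the minority count of $z_i$ is at most $3\zeta n$ up to the stopping time. This implies that its majority cannot change once $t_i\ge(1-\zeta)n$. For existential $z_i$, the bound follows from the consistency pair. For universal $z_i$, all earlier majorities are fixed after its first $\zeta n+1$ votes, so all its later votes agree with the falsifying strategy.

At the stopping time, the majorities therefore falsify a clause. For that clause,

$$
y\ge3(1-4\zeta)n-5n/2>\zeta n,
$$

a contradiction.

Once both forms of pair $j$ exceed $\zeta n$, feed tag $j$ for the rest of the budget. By (9), this history has probability at least $r^N2^{K\zeta n}=r^N2^{4N}$ under both $(j,1)$ and $(j,2)$. The selection is wrong for one of them. Hence $\Gamma^{\rm ad}\le\log(1/r)-4$.

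Since $4-\log3>2$, an approximation within additive error 1 distinguishes the two cases. $\square$

## 5 Conclusion

Optimal static allocations are described by finitely many balance conditions, which is what makes algorithms such as BOLD possible. We have shown that adaptive allocation admits no comparable general theory. Even with independent samples and finitely many instances, attainability of the static rate is undecidable, and the optimal adaptive rate is PSPACE-hard to approximate. Exact and tractable results must therefore rely on the structure of particular families.

Our proofs leave two natural questions open. One is whether undecidability persists when positive probabilities and a unique best alternative are required together, for example for finite families of normal distributions. The other is whether it persists for a fixed number of alternatives and instances.

## References

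Blondel, V. D., Bournez, O., Koiran, P., Papadimitriou, C. H. & Tsitsiklis, J. N. (2001), 'Deciding stability and mortality of piecewise affine dynamical systems', *Theoretical Computer Science* 255, 687–696.

Chen, C.-H. & Lee, L. H. (2010), *Stochastic simulation optimization: An optimal computing budget allocation*, World Scientific.

Chen, Y. & Ryzhov, I. O. (2023), 'Balancing optimal large deviations in sequential selection', *Management Science* 69(6), 3457–3473. Preprint dated 2019.

Degenne, R. (2023), 'On the existence of a complexity in fixed budget bandit identification', *Conference on Learning Theory*.

Elkouss, D. & Pérez-García, D. (2018), 'Memory effects can make the transmission capability of a communication channel uncomputable', *Nature Communications* 9, 1149.

Glynn, P. W. & Juneja, S. (2004), 'A large deviations perspective on ordinal optimization', *Winter Simulation Conference*, 577–585.

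Goldberger, M. (2026), 'Fundamental limitations of fixed-budget best-arm identification', arXiv:2607.11635.

Hooper, P. K. (1966), 'The undecidability of the Turing machine immortality problem', *Journal of Symbolic Logic* 31(2), 219–234.

Kari, J. (2008), 'On the undecidability of the tiling problem', *SOFSEM*.

Komiyama, J., Jang, K. & Honda, J. (2025), 'Rate-optimal design for anytime best arm identification', arXiv:2510.23199.

Komiyama, J., Tsuchiya, T. & Honda, J. (2022), 'Minimax optimal algorithms for fixed-budget best arm identification', *Advances in Neural Information Processing Systems*.

Krasovskii, N. N. & Subbotin, A. I. (1988), *Game-theoretical control problems*, Springer.

Krishna, S. N., Kumar, A., Somenzi, F., Touri, B. & Trivedi, A. (2017), 'The reach-avoid problem for constant-rate multi-mode systems', *Automated Technology for Verification and Analysis*.

Li, Z. & Wan, Y. (2026), 'Large deviations in ranking and selection: Limits and value of targeting rate-optimal sample allocations', arXiv:2611.41669.

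Macintyre, A. & Wilkie, A. J. (1996), 'On the decidability of the real exponential field', in *Kreiseliana*, A K Peters, 441–467.

Madani, O., Hanks, S. & Condon, A. (2003), 'On the undecidability of probabilistic planning and related stochastic optimization problems', *Artificial Intelligence* 147, 5–34.

Nitinawarat, S., Atia, G. K. & Veeravalli, V. V. (2013), 'Controlled sensing for multihypothesis testing', *IEEE Transactions on Automatic Control* 58(10), 2451–2464.

Papadimitriou, C. H. & Tsitsiklis, J. N. (1987), 'The complexity of Markov decision processes', *Mathematics of Operations Research* 12(3), 441–450.

Pasupathy, R., Hunter, S. R., Pujowidianto, N. A., Lee, L. H. & Chen, C.-H. (2014), 'Stochastically constrained ranking and selection via SCORE', *ACM Transactions on Modeling and Computer Simulation* 25(1).

Spencer, J. (1977), 'Balancing games', *Journal of Combinatorial Theory, Series B* 23, 68–74.

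Stockmeyer, L. J. & Meyer, A. R. (1973), 'Word problems requiring exponential time', *ACM Symposium on Theory of Computing*, 1–9.

Tarski, A. (1951), *A decision method for elementary algebra and geometry*, University of California Press.

Velner, Y. (2015), 'Robust multidimensional mean-payoff games are undecidable', *Foundations of Software Science and Computation Structures*.

Wu, D. & Zhou, E. (2018), 'Analyzing and provably improving fixed budget ranking and selection algorithms', arXiv:1811.12183.

## 6 Appendix: proofs

### 6.1 Proof of Lemma 2.1

Suppose that the machine runs forever from some configuration. Encode each half-tape $g_1,g_2,\dots$, read away from the head, by $\sum_i2g_i\beta^{-i}\in[0,1/2]$. The two codes evolve according to (2) and its mirror image. Hence $y_k=\beta^k(L_k,R_k,1-L_k-R_k)$ is a surviving orbit.

Conversely, normalizing a surviving orbit to unit mass gives points $(L_k,R_k)\in[0,1]^2$ that evolve by these maps. Regard each coordinate as a stack. Pushing $g'$ sends $X$ to $(X+2g')/\beta$, and popping $g''$ sends $X$ to $\beta X-2g''$.

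Consider a push of $g'$ and its matching pop of $g''$. By induction, the matched operations between them have no net effect, so the pair sends $X$ to $X+2(g'-g'')$. Both numbers lie in $[0,1]$, which forces $g''=g'$. Thus, whenever the path revisits a tape cell, it reads the symbol last written there. The symbols read on first visits define a tape from which the machine runs forever. $\square$

### 6.2 Proof of Lemma 3.1

Take a surviving orbit with edges $e_k=(a_k,a_{k+1})$, scaled so that $y_k$ has mass $\beta^k$. Let $w^k$ have $y_k$ in block $a_k$ and zeros elsewhere. Then

$$
w^{k+1}=w^k+\sum_{i=1}^3y_{k,i}\,v_{(e_k,i)}.
$$

Play in rounds $k=0,1,\dots$. In round $k$, for $i=1,2,3$ in turn, repeat move $(e_k,i)$ until the signs it has received in this round sum to $\lfloor y_{k,i}\rfloor$. Skip the move if this number is zero.

At any time in round $k$, the three sums satisfy $t_i\le y_{k,i}$. The point $w^k+\sum_it_iv_{(e_k,i)}$ vanishes outside blocks $a_k,a_{k+1}$ and is nonnegative in block $a_k$, so it is safe. The actual state differs from this point only through $w^0$ and the rounding in earlier rounds. Its penalty is therefore at most $1+3\kappa k$.

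Completing round $k-1$ takes at least $\beta^{k-1}-3$ steps. Hence $k=O(\log(t+2))$ at time $t$. $\square$

### 6.3 Proof of Lemma 3.2

Let $Z$ be a stable set of safe states containing 0. We use the following observation.

*Let $w\in Z$ vanish outside a set $F$ of coordinates, and suppose that all safe states near $w$ are nonnegative outside $F$. Call a move $x$ internal if $v_x$ vanishes outside $F$. Then, for all small $\rho>0$, the set $Z$ contains a point $w+\rho\sum_x\lambda_xv_x$, where $\lambda$ is a probability vector on the internal moves. In particular, an internal move exists.*

To see this, choose a vector $p$ that is zero on $F$ and positive outside $F$, with $p\cdot v_x\ne0$ for every non-internal $x$. A generic choice will do. Let $\sigma_x=1$ for internal moves, and $\sigma_x=-\operatorname{sign}(p\cdot v_x)$ for the others. Stability gives a point $s=w+\rho\sum_x\lambda_x\sigma_xv_x\in Z$. For small $\rho$,

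$$
0\le p\cdot s=-\rho\sum_{x\text{ not internal}}\lambda_x\,|p\cdot v_x|,
$$

so $\lambda$ is supported on internal moves.

*Step 1: states with two nonzero blocks.* Let $w\in Z$ have nonzero blocks $a,b$, where $e=(a,b)$ is an edge. We claim that, for some $t\in\mathbb R^3$ with $0\le t\le w_a$, the point

$$
w'=w+\sum_it_iv_{(e,i)}
$$

lies in $Z$ and has at most one nonzero block.

The set of $t$ with $0\le t\le w_a$ and $w'\in Z$ is compact and contains 0. Choose a member maximizing $\sum_it_i$. Suppose that both blocks of $w'$ are nonzero. Apply the observation at $w'$, with $F$ consisting of block $b$ and the positive coordinates of $w'_a$. The internal moves are the $(e,i)$ with $w'_{a,i}>0$. Thus $\sum_it_i$ can be increased, a contradiction.

*Step 2: states with one nonzero block.* Let $w\in Z$ have the single nonzero block $a$.

Suppose that $w_a$ has a negative coordinate. Any other nonzero block of a nearby safe state then belongs to a predecessor of $a$, and is nonnegative. The observation applies with $F$ equal to block $a$, but there is no internal move. This contradiction shows that $w_a\ge0$.

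Now apply the observation with $F$ consisting of the blocks of $a$ and its successors. Because of the layers, the internal moves are exactly those of the edges leaving $a$. We obtain a point $s=w+\rho\sum_x\lambda_xv_x\in Z$ that uses only these moves, and we take $\rho$ small enough that $s_a\ne0$.

Every edge used gives its head a block of positive mass. Distinct successors of $a$ are nonadjacent and $s$ is safe, so only one edge $e=(a,b)$ is used. Applying Step 1 to $s$ gives a point

$$
w+\sum_it_iv_{(e,i)}\in Z,\qquad t\ge0,\quad t\ne0,
$$

with at most one nonzero block. Its block $b$ equals $A_et$, which has positive mass. Hence its block $a$ vanishes, that is, $t=w_a$. So $Z$ contains the state whose only nonzero block is $A_ew_a$, at vertex $b$.

*Step 3: starting the orbit.* Stability at the origin, with all signs positive, gives a point of $Z$ with positive mass. If it has two nonzero blocks, apply Step 1, which does not decrease mass. In either case, $Z$ contains a state with exactly one nonzero block. Repeating Step 2 produces a surviving orbit, and Lemma 2.1 shows that the machine is immortal. $\square$

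### 6.4 Proof of Lemma 3.3

Define

$$
U_0=\{s:V(s)>0\},\qquad U_{k+1}=\{s:\ s+\rho\Pi_\sigma\subset U_k\text{ for some }\sigma\text{ and some }\rho\ge0\}.
$$

These sets increase with $k$. They are open because each $\Pi_\sigma$ is compact. The complement $Z$ of their union is a closed set of safe states.

The set $Z$ is also stable. Indeed, if $w+\rho\Pi_\sigma$ misses $Z$, then by compactness it lies in some $U_k$, so $w\in U_{k+1}$. Since the machine is mortal, Lemma 3.2 implies that $0\in U_k$ for some $k$.

We prove the following claim by induction on $k$.

*For each compact $K\subset U_k$, there are $\delta_0>0$ and $T\ge1$ with this property. For every $u\in(0,1)$, starting from any state in $unK$, a suitable choice of the $\sigma^t$ reaches $V\ge\delta_0un$ within $Tn$ steps with probability $1-o(1)$ as $n\to\infty$. The convergence is uniform over the starting state and the choice of moves.*

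For $k=0$, take $\delta_0=\min_KV$ and use homogeneity.

Now let $K\subset U_{k+1}$ be compact. For each $z\in K$, choose $\sigma$, $\rho$ and $\eta>0$ such that the closed $2\eta$-neighborhood of $z+\rho\Pi_\sigma$ lies in $U_k$. Finitely many of the open balls with center $z$ and radius $\eta$ cover $K$. Let $K'\subset U_k$ be the union of the corresponding closed neighborhoods. It is compact and does not depend on $u$ or $n$.

Given a starting state $s$, pick one of these balls containing $s/(un)$, and use its $\sigma$ for $\lfloor\rho n\rfloor$ steps. The increment of the state, divided by $un$, is

$$
\frac1n\sum_t\sigma_{x^t}v_{x^t}+\frac1{un}\sum_t\big(\varepsilon^{t+1}-u\sigma_{x^t}\big)v_{x^t}.
$$

The first term is within $O(1/n)$ of $\rho\Pi_\sigma$. The second is a scaled martingale with second moment $O(1/(u^2n))$. With probability $1-o(1)$, the new state therefore lies in $unK'$, where the induction hypothesis applies. Adding the largest of the finitely many values of $\rho$ to $T$ proves the claim.

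Finally, apply the claim to $K=\{0\}$, with $\lfloor n/T\rfloor$ in place of $n$. The lemma follows with $\delta=\min\{\delta_0/(2T),1/2\}$. $\square$
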